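\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\usepackage[T1]{fontenc}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\so}{\sigma^\circ}
\newcommand{\dH}[1]{d_{\mathcal{H},#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\spt}{spt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\frenchspacing

\title{The exact order of geometric accuracy in adversarial training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Morris, Murray and Stinson proved that adversarial classifiers with budget $\eps$ lie within $O(\sqrt\eps)$ of a non-degenerate Bayes classifier with Lipschitz boundary, and within $O(\eps)$ if the boundary is regular. We determine the order of this Hausdorff distance for each individual distribution. Up to an additive $\eps$, it is comparable to a quantity that measures how well the Bayes boundary can be approximated by surfaces of bounded anisotropic mean curvature. The lower bound holds for every norm. The upper bound holds for all norms in the plane and all uniformly convex norms of power type, and for the remaining norms it holds up to an additive $\eps\log(1/\eps)$. In the first two cases the linear rate is therefore equivalent to bounded mean curvature. We also locate every adversarial classifier between two nearby level sets of the total variation denoising of the log-odds, and we extend the upper bound to finite data.
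\end{abstract}

\maketitle

\section{Introduction}

In adversarial training \cite{madry}, a classifier is charged at each data point for the worst label that it outputs nearby. For two classes, the $0$--$1$ loss and an unrestricted hypothesis class, the problem is
\begin{equation}\label{eq:AT}
\min_{A\subset\R^d\text{ Borel}}\ \mathbb{E}_{(x,y)\sim\mu}\Big[\sup_{\tilde x\in B(x,\eps)}|\chi_A(\tilde x)-y|\Big].
\end{equation}
Here $\mu$ is a probability measure on $\R^d\times\{0,1\}$ and $B(x,\eps)$ is the open ball of a norm $\sigma$. Minimizers $A_\eps$ exist \cite{BGM}. Without an adversary the solution is the Bayes classifier $A_0$. Robustness can conflict with accuracy \cite{tsipras}, and a geometric way to measure the conflict is to ask:
\[
\text{How far does the adversary move the decision boundary?}
\]
For non-degenerate data with a smooth Bayes boundary, Morris and Murray \cite{MM} bounded the local Hausdorff distance $\dH{K}(A_\eps,A_0)$ by $C\eps^{1/(d+2)}$. The best estimates known to us are due to Morris, Murray and Stinson \cite[Theorem 2.3]{MMS}. They obtain $C\sqrt\eps$ if $\partial A_0$ is Lipschitz, and $C\eps$ if $A_0$ is $\sigma$-regular, which for the Euclidean norm means $C^{1,1}$. These are upper bounds over two classes of boundaries, and their optimality is supported in \cite{MMS} by formal examples.

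In this paper we find the order of the error for each given distribution. It is
\[
\Theta(\eps)=\eps+\inf_\Sigma\Big\{(\text{uniform distance from $\Sigma$ to $\partial A_0$})+\eps\,\|\sigma\text{-mean curvature of }\Sigma\|_{\infty}\Big\},
\]
where the surfaces $\Sigma$ are taken in local charts (Definition \ref{def:Theta}). Suppose, for instance, that the data are non-degenerate, that $\partial A_0$ is compact and Lipschitz, and that $K$ is a compact neighborhood of $\partial A_0$. For an $\ell^p$-adversary with $1<p<\infty$ and small $\eps$, we prove that every minimizer satisfies
\begin{equation}\label{eq:intro}
c\,\Theta(\eps)\le\eps+\dH{K}(A_\eps,A_0)\le C\,\Theta(\eps).
\end{equation}
For an arbitrary norm the same holds with $C\eps\log(1/\eps)$ added on the right. The densities affect only the constants. Because \eqref{eq:intro} is two-sided, it yields necessary and sufficient conditions. For the Euclidean adversary:
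\begin{itemize}
\item the error is $O(\eps)$ if and only if $\partial A_0$ has bounded mean curvature;
\item for $0<\alpha<1$, the error is $O(\eps^{(1+\alpha)/2})$ if and only if $\partial A_0$ is of class $C^{1,\alpha}$;
\item the error has exact order $\sqrt\eps$ as soon as $\partial A_0$ has a corner.
\end{itemize}

Our starting point is the observation of Bungert, Garc\'ia Trillos and Murray \cite{BGM} that \eqref{eq:AT} penalizes a nonlocal perimeter. Bungert and Stinson \cite{BS} identified its local $\Gamma$-limit. Garc\'ia Trillos and Murray \cite{GTM} derived curvature conditions for smooth minimizers. Bungert, Laux and Stinson \cite{BLS} pointed out the resemblance of \eqref{eq:AT} to one step of the Almgren--Taylor--Wang scheme, and proved that a modified iteration, modeled on Chambolle's algorithm \cite{Ch}, converges to smooth weighted mean curvature flow. The link with the local perimeter that we use is of a different kind. It is a comparison principle at fixed $\eps$, and it needs no smoothness of the sets or of the norm.

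Several ingredients have precedents. Anisotropic curvature bounded in $L^\infty$ was studied by Bellettini, Novaga and Paolini \cite{BNP}. One-sided curvature bounds are passed to parallel sets in the theory of crystalline flows \cite{CMP}. Minimizers of Minkowski-type nonlocal perimeters, including density estimates, are treated in \cite{CDNV}. The quantity $\Theta$ is a nonlinear analogue of the $K$-functional of approximation theory \cite{DL}. In a different direction, Zhang, Peng and Yang \cite{ZPY} recently found minimax rates for the adversarial excess risk. Their results concern the value of the risk rather than the position of its minimizers.

\medskip
\noindent\textbf{Outline of the strategy.} The proof in \cite{MMS} compares a minimizer with balls, using a homothety. We show that balls can be replaced by any subsolution of the local prescribed mean curvature problem. In place of the homothety we use a monotonicity formula, in which one set is dilated while the dilation of another is undone (Lemma \ref{lem:expand}). For the upper bound, the subsolution comes from a nearly optimal surface in the definition of $\Theta$. For the lower bound, we solve a local obstacle problem and use the same comparison to show that its solution cannot be much farther from $\partial A_0$ than $\partial A_\eps$ is.

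\medskip
\noindent\textbf{Organization.} Section \ref{sec:results} states the results and Section \ref{sec:heur} explains them informally. Section \ref{sec:prelim} collects two preliminary lemmas. The continuum results are proved in Section \ref{sec:cont} and the empirical one in Section \ref{sec:emp}.

\medskip
\noindent\textbf{Notation.} Throughout, $d\ge2$ and $\so$ is the norm dual to $\sigma$. On $\R^d$, distances, balls and Lipschitz constants refer to $\sigma$. So do the dilation $S^r=\{\dist(\cdot,S)<r\}$ and the erosion $S^{-r}=\{\dist(\cdot,S^c)\ge r\}$. We write $x=(x',x_d)$. On $\R^{d-1}$ we use the Euclidean norm $|\cdot|$, and $B'_r$ is the ball of radius $r$ about $0$. The Lebesgue measure of a set $S$ is $|S|$, and $\Lip_c(O)$ is the space of Lipschitz functions with compact support in $O$. Positive constants $c,C$ may depend on $\mu$, $\sigma$, $d$ and the charts and compact sets in use. They never depend on $\eps$, on the sample or on the minimizer.

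\section*{AI use declaration}
This paper, including its proofs, was written by an AI system.

\section{Main results}\label{sec:results}

Let $\rho_i=\mu(\cdot\times\{i\})$. We use the same symbol for the density of $\rho_i$ where it has one, and we set
\[
A_0=\{\rho_1>\rho_0\},\qquad g=\log(\rho_1/\rho_0).
\]
We measure accuracy by the local Hausdorff distance of \cite{MMS} and by the depth of the misclassified region:
\[
\dH{K}(A,B)=\max\Big\{\sup_{x\in A\cap K}\dist(x,B),\sup_{x\in B\cap K}\dist(x,A)\Big\},\qquad
D_K(A)=\sup_{x\in K\cap(A\triangle A_0)}\dist(x,\partial A_0).
\]
The supremum over an empty set is $0$.

\subsection{The order of the error in the continuum problem}

Our standing hypotheses are those of \cite{MMS}, with uniqueness of the Bayes classifier made explicit.

\begin{definition}[Non-degeneracy]\label{def:nondeg}
The densities are \emph{non-degenerate} if they are continuous, locally Lipschitz in a neighborhood of $\partial A_0\neq\emptyset$, satisfy $\rho_0+\rho_1>0$, and satisfy $|\rho_1-\rho_0|\ge c_K\dist(\cdot,\partial A_0)$ on each compact set $K$, with $c_K>0$.
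\end{definition}

Suppose also that $A_0$ has locally Lipschitz boundary. Then each point of $\partial A_0$ is the origin of arbitrarily small \emph{charts}. A chart consists of orthonormal coordinates, numbers $R,H>0$, and a Lipschitz function $\gamma:\R^{d-1}\to[-H/4,H/4]$ with $\gamma(0)=0$. Writing $Q_r=B'_r\times(-H,H)$, we require that on $Q_{5R}$ the set $A_0$ coincide with $\{x_d<\gamma(x')\}$, that $\log\rho_0$ and $\log\rho_1$ be $L$-Lipschitz, and that off the graph of $\gamma$
\begin{equation}\label{eq:chart}
0<\kappa\le\frac{g(x)}{\gamma(x')-x_d}\le\bar\kappa,\qquad c\le\frac{\dist(x,\partial A_0)}{|\gamma(x')-x_d|}\le C.
\end{equation}
In a chart, the anisotropic area of a graph has the convex Lipschitz integrand $\psi(\xi)=\so(-\xi,1)$.

\begin{definition}[Curvature and the modulus $\Theta$]\label{def:Theta}
For a Lipschitz function $w$ on $\R^{d-1}$, let $\Lambda(w)$ be the least $\Lambda\ge0$ such that
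\[
\int\big[\psi(\nabla w)-\psi(\nabla w+\nabla\phi)\big]\le\Lambda\int|\phi|\qquad\text{for all }\phi\in\Lip_c(B'_{3R}),
\]
with $\Lambda(w)=\infty$ if there is none. The modulus of the chart is
\[
\Theta(\eps)=\eps+\inf_w\Big\{\|w-\gamma\|_{L^\infty(B'_{3R})}+\eps\Lambda(w)\Big\}.
\]
We say that $\partial A_0$ has \emph{locally bounded $\sigma$-mean curvature} if each of its points is the origin of a chart with $\Lambda(\gamma)<\infty$.
\end{definition}

If $\psi$ is differentiable, then $\Lambda(w)$ is the $L^\infty$ norm of the distributional mean curvature $\operatorname{div}(\nabla\psi(\nabla w))$. We call $\sigma$ \emph{uniformly convex of power type} if for some $\vartheta>0$
\begin{equation}\label{eq:U}
\so(p+q)+\so(p-q)-2\le C\so(q)^{1+\vartheta}\qquad\text{whenever }\so(p)=1.
\end{equation}
This is the dual form of the usual definition. It holds for $\ell^p$ when $1<p<\infty$.

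\begin{theorem}\label{thm:main}
Let $\sigma$ be any norm, let the densities be non-degenerate, and let $A_0$ have locally Lipschitz boundary. Fix a chart and compact sets $K\subset\operatorname{int}K'$. For all small $\eps$ we have $\Theta(\eps)\le C\sqrt\eps$, and every minimizer $A_\eps$ of \eqref{eq:AT} has the following properties.
\begin{enumerate}
\item\label{it:low} \emph{(Lower bound).} $\eps+D_{Q_{5R}}(A_\eps)\ge c\,\Theta(\eps)$.
\item\label{it:up} \emph{(Upper bound).} $D_{Q_R}(A_\eps)\le C\big(\Theta(\eps)+\eps\log(1/\eps)\big)$. If $K\cap\partial A_0=\emptyset$, then $D_K(A_\eps)=0$.
\item\label{it:nolog} \emph{(Removal of the logarithm).} If \eqref{eq:U} holds or $d=2$, then $D_{Q_R}(A_\eps)\le C\,\Theta(\eps)$.
\item\label{it:haus} \emph{(Hausdorff distance).} $\dH{K}(A_\eps,A_0)\le C(\eps+D_{K'}(A_\eps))$ and $D_K(A_\eps)\le C(\eps+\dH{K'}(A_\eps,A_0))$.
\end{enumerate}
\end{theorem}

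If $\partial A_0$ is compact, cover it by the cylinders $Q_R$ of finitely many charts and let $\Theta$ be the largest of their moduli. The theorem then gives \eqref{eq:intro}. In the next two corollaries the hypotheses of Theorem \ref{thm:main} remain in force.

\begin{corollary}[The linear rate]\label{cor:lin}
Suppose that along some sequence $\eps_j\to0$ there are minimizers with $\dH{K}(A_{\eps_j},A_0)=O(\eps_j)$ for every compact $K$. Then $\partial A_0$ has locally bounded $\sigma$-mean curvature.

Conversely, if $\partial A_0$ has locally bounded $\sigma$-mean curvature, then all minimizers satisfy $\dH{K}(A_\eps,A_0)=O(\eps\log(1/\eps))$ for every compact $K$. If \eqref{eq:U} holds or $d=2$, they satisfy $\dH{K}(A_\eps,A_0)=O(\eps)$.
\end{corollary}

We call $x_0\in\partial A_0$ a \emph{corner} if, in a chart with origin $x_0$, the functions $\gamma(r\,\cdot)/r$ converge locally uniformly as $r\to0$ to a function that is not linear.

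\begin{corollary}[The Euclidean adversary]\label{cor:euc}
Let $\sigma$ be the Euclidean norm and let $(A_\eps)_{\eps>0}$ be any family of minimizers.
\begin{enumerate}
\item Let $0<\alpha<1$. Then $\dH{K}(A_\eps,A_0)=O(\eps^{(1+\alpha)/2})$ for every compact $K$ if and only if $\partial A_0$ is locally $C^{1,\alpha}$.
\item If $K$ is a compact neighborhood of a corner, then $c\sqrt\eps\le\dH{K}(A_\eps,A_0)\le C\sqrt\eps$ for small $\eps$.
\end{enumerate}
\end{corollary}

\begin{remark}[Comparison with $\sigma$-regularity]
A set that is $\sigma$-regular in the sense of \cite{MMS} carries a Lipschitz field $\nu=(\nu',\nu_d)$ with $\sigma(\nu)=1$ and $\nu\cdot(-\nabla\gamma,1)=\psi(\nabla\gamma)$. Then $\psi(\nabla\gamma)-\psi(\nabla\gamma+\nabla\phi)\le\nu'\cdot\nabla\phi$, so $\Lambda(\gamma)\le\|\operatorname{div}\nu'\|_\infty<\infty$. The converse fails. Near the origin of $\R^3$, the graph of $x_1x_2\log|x'|$ has bounded Euclidean mean curvature and is not $C^{1,1}$. The second part of Corollary \ref{cor:euc} proves the optimality that \cite[Example 5.4]{MMS} suggests.
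\end{remark}

\begin{remark}[What remains open]
For norms that fail \eqref{eq:U} in dimension $d\ge3$, such as $\ell^1$ and $\ell^\infty$, we do not know whether the logarithmic term is needed. For these norms Theorem \ref{thm:main} gives the exact order whenever $\Theta(\eps)\ge c\,\eps\log(1/\eps)$. On $\sigma$-regular sets, the bound of \cite{MMS} is smaller than ours by that logarithm.
\end{remark}

\subsection{The position of the decision boundary}

The next result describes where the minimizers lie. It assumes neither non-degeneracy nor any regularity of $A_0$. Let $O$ be an open set on which $\log\rho_0$ and $\log\rho_1$ are $L$-Lipschitz, and let $f\in\Lip_c(\R^d)$ equal $g$ on $O$. Let $u_\eps$ be the Rudin--Osher--Fatemi denoising \cite{ROF} of $f$, that is, the minimizer in $L^2(\R^d)$ of
\[
2\eps\int\so(Du)+\frac12\int(u-f)^2.
\]

\begin{theorem}\label{thm:rof}
Let $\sigma$ be any norm and let $K\subset O$ be compact. For small $\eps$, every minimizer of \eqref{eq:AT} satisfies
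\begin{equation}\label{eq:sandwich}
K\cap\{u_\eps>t_\eps\}\subset K\cap A_\eps\subset\{u_\eps\ge-t_\eps\}
\end{equation}
with $t_\eps=C\eps\log(1/\eps)$. If $g$ has no zero on $\partial K$, then \eqref{eq:sandwich} holds with $t_\eps=4L\eps$. If $\xi\cdot\nabla g\ge1$ a.e.\ on $O$ for some vector $\xi$, then
\[
\dH{K}(A_\eps,\{u_\eps>0\})\le C\eps\log(1/\eps).
\]
\end{theorem}

The threshold $4L\eps$ has no further dependence on the dimension or the norm, although the admissible range of $\eps$ does.

\subsection{The empirical problem}

We adopt the setting of \cite[Section 2.2]{MMS}. Let $\Omega$ be a bounded connected Lipschitz domain. Assume that the densities vanish outside $\Omega$ and lie between two positive constants in $\Omega$. Assume also that they are non-degenerate in $\Omega$ and that $A_0$ has locally Lipschitz boundary there. Boundaries, compact sets and charts are now taken inside $\Omega$.

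Given independent samples $(x_j,y_j)_{j\le n}$ from $\mu$, put $X_n=\{x_1,\dots,x_n\}$ and $\nu_i=\frac1n\sum_{y_j=i}\delta_{x_j}$. The empirical problem is
\begin{equation}\label{eq:emp}
\min_{\mathcal A\subset X_n}\ \nu_0(\mathcal A^\eps)+\nu_1\big((X_n\setminus\mathcal A)^\eps\big).
\end{equation}
Let $\eta_n=(\log n)^{3/4}n^{-1/2}$ if $d=2$, and $\eta_n=(\log n/n)^{1/d}$ if $d\ge3$.

\begin{theorem}\label{thm:emp}
Let $\sigma$ be any norm, let $K\subset\Omega$ be compact and let $\alpha>2$. Let $\Theta$ be the largest modulus of finitely many charts whose cylinders $Q_R$ cover $K\cap\partial A_0$. With probability $1-O(n^{-\alpha/2})$, for all small $\eps$ with $\eta_n\le c\eps$, every minimizer $\mathcal A_\eps$ of \eqref{eq:emp} satisfies
\[
\dH{K}(\mathcal A_\eps,A_0)\le C\Big(\Theta(\eps)+\eps\log(1/\eps)+\sqrt{\eta_n\log(1/\eps)}\Big).
\]
Here the constants may also depend on $\alpha$.
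\end{theorem}

\begin{remark}[Number of samples]
The rate $\sqrt\eps$ for Lipschitz boundaries now holds once $\eta_n\le\eps/\log(1/\eps)$, whereas \cite[Theorem 2.7]{MMS} requires $\eta_n\le c\eps^{3/2}$. Up to logarithms, the sample size drops from $\eps^{-3d/2}$ to $\eps^{-d}$. We do not claim that the last term is optimal for smoother boundaries.
\end{remark}

\section{Heuristic argument: the smooth case}\label{sec:heur}

This section is motivation only and is not used later. Let $\sigma$ be Euclidean, and suppose that $\partial A_\eps$ is smooth with principal curvatures much smaller than $1/\eps$. The necessary condition of \cite{GTM} then says, to leading order, that the mean curvature $\mathrm H$ of $\partial A_\eps$ satisfies
\[
2\eps\,\mathrm H=g+O(\eps).
\]
Since $|g|$ is comparable to the distance from $\partial A_0$, this gives $\eps|\mathrm H|\lesssim\eps+D_K(A_\eps)$. Using $\partial A_\eps$ itself as the approximating surface, we obtain $\Theta(\eps)\lesssim\eps+D_K(A_\eps)$.

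In the other direction, translate a nearly optimal surface into $A_0$ and slide it back until it touches $\partial A_\eps$. At the contact point $\eps\mathrm H\lesssim\Theta(\eps)$. Hence $g\lesssim\Theta(\eps)$ there, which bounds the depth of that point.

A proof has to overcome three obstacles. Minimizers may be nonsmooth, their curvatures may be of order $1/\eps$, and the contact may occur at the edge of a chart.

\section{Preliminaries}\label{sec:prelim}

For a minimizer $A_\eps$ of \eqref{eq:AT}, put
\[
h=2\eps,\qquad F=(A_\eps)^{-\eps},\qquad E=(A_\eps^c)^{-\eps}.
\]
These closed sets consist of the points that are robustly labeled $1$ and $0$, respectively. Minimality is used only through the following form of the comparison arguments in \cite{MM,MMS}.

\begin{lemma}[Exchange inequality]\label{lem:exch}
We have $E^h\cap F=\emptyset$, and for every Borel set $G$,
\begin{equation}\label{eq:exch}
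\rho_1(G\setminus F)\le\rho_0(E\cap G^h).
\end{equation}
\end{lemma}

\begin{proof}
The $\eps$-balls about a point of $E$ and a point of $F$ are disjoint, which gives the first claim. The risk of $A_\eps$ is $1-\rho_1(F)-\rho_0(E)$. Passing to $A_\eps\cup G^\eps$ replaces $F$ by a superset of $F\cup G$ and replaces $E$ by $E\setminus G^h$. This cannot lower the risk.
\end{proof}

Each statement below has a counterpart with the labels exchanged. In a chart we combine the exchange with the reflection $x\mapsto-x$. This replaces a graph $w$ by $-w(-\,\cdot)$ and preserves $\sigma$, $\psi$, \eqref{eq:chart} and $\Theta$. We refer to this as \emph{symmetry}.

The second lemma is a standard fact about obstacle problems. It is proved in Appendix \ref{app}.

\begin{lemma}[Obstacle problem]\label{lem:obst}
Let $\tau>0$, and let $f_-\le f\le f_+$ be $M$-Lipschitz functions on $\R^{d-1}$ that agree outside a bounded set. There is an $M$-Lipschitz function $w$ with $f_-\le w\le f_+$ such that
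\begin{equation}\label{eq:VI}
\tau\int\big[\psi(\nabla w)-\psi(\nabla w+\nabla\phi)\big]\le\int(w-f)\phi
\end{equation}
whenever $\phi\in\Lip_c(\R^{d-1})$ and $f_-\le w+\lambda\phi\le f_+$ for some $\lambda>0$. If $|w-f|\ge m$ on a ball of radius $r$, then $m\le C\tau/r$. Moreover $\|w-f\|_\infty\le C\sqrt{M\tau}$. Here $C$ depends only on $\psi$ and $d$.
\end{lemma}

\section{The continuum problem}\label{sec:cont}

\subsection{Barriers}

In this subsection $O$ is an open set on which $\log\rho_0$ and $\log\rho_1$ are $L$-Lipschitz, and $O_r=\{\dist(\cdot,O^c)>r\}$. In Definition \ref{def:barrier} and the three lemmas after it, $h$ may be any positive number.

\begin{definition}\label{def:barrier}
An open set $U$ is a \emph{barrier in $O$ with margin $t$} if $U=\{v>0\}$ for a Lipschitz function $v\ge0$ on $\R^d$ such that
\begin{equation}\label{eq:B}
h\int\big[\so(\nabla v)-\so(\nabla v-\nabla\Phi)\big]\le\int(g-t)\Phi\qquad\text{for all $\Phi\in\Lip_c(O)$ with }0\le\Phi\le v.
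\end{equation}
\end{definition}

This is a weak way of saying that the level sets of $v$ have $\sigma$-mean curvature at most $(g-t)/h$. Only the local perimeter appears in it. For example, if $g\ge t$ on $O$, then $v\equiv1$ shows that $\R^d$ is a barrier with margin $t$.

\begin{lemma}[Subgraphs]\label{lem:graph}
Let $w$ be Lipschitz and $k$ continuous on $\R^{d-1}$, let $V\subset\R^{d-1}$ be open, and suppose that
\[
h\int\big[\psi(\nabla w)-\psi(\nabla w-\nabla\phi)\big]\le\int k\phi\qquad\text{for all }0\le\phi\in\Lip_c(V).
\]
Let $b\in\R$ and $U=\{x_d<w(x')-b\}$. If $\overline U\cap O\subset V\times\R$ and $k(x')\le g(x)-t$ on $U\cap O$, then $U$ is a barrier in $O$ with margin $t$.
\end{lemma}

\begin{proof}
Take $v=(w(x')-b-x_d)_+$ and let $\Phi$ be as in \eqref{eq:B}. Since $\nabla\Phi=0$ a.e.\ on $\{v=0\}$, we may replace $\nabla v$ by $(\nabla w,-1)$ on the left of \eqref{eq:B}. Choose a bounded interval $I$ with $\spt\Phi\subset V\times I$ and put $\phi=|I|^{-1}\int_I\Phi\,dx_d$. By Jensen's inequality in $x_d$, the left side of \eqref{eq:B} is at most
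\[
h|I|\int\big[\psi(\nabla w)-\psi(\nabla w-\nabla\phi)\big]\,dx'\le\int k\Phi\,dx\le\int(g-t)\Phi\,dx.\qedhere
\]
\end{proof}

For a Lipschitz function $v$, write $v_r(x)=\max_{\sigma(y)\le r}v(x+y)$. This function is Lipschitz in $(x,r)$, and $v_{r+s}=(v_r)_s$. At each point of differentiability with $r>0$ we therefore have
\begin{equation}\label{eq:HJ}
\partial_rv_r=\so(\nabla v_r).
\end{equation}

\begin{lemma}[Truncation and dilation]\label{lem:dil}
If $v$ satisfies \eqref{eq:B}, then so does $\min\{nv,1\}$ for every $n>0$. Moreover $v_r$ satisfies \eqref{eq:B} in $O_r$ with $t-2Lr$ in place of $t$. In particular, $U^r$ is a barrier in $O_r$ with margin $t-2Lr$.
\end{lemma}

\begin{proof}
By homogeneity we may take $n=1$. For $\bar v=\min\{v,1\}$ we have $\so(\nabla v)=\so(\nabla\bar v)+\so(\nabla v-\nabla\bar v)$ a.e. The triangle inequality then gives
\[
\so(\nabla\bar v)-\so(\nabla\bar v-\nabla\Phi)\le\so(\nabla v)-\so(\nabla v-\nabla\Phi),
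\]
which proves the first claim.

For the second, let $\Phi\in\Lip_c(O_r)$ with $0\le\Phi\le v_r$. Choose an open set $V$ with $\spt\Phi\subset V\Subset O_r$ and define
\[
J(w)=\int_V\big[h\so(\nabla w)-(g-t+2Lr)w\big].
\]
We must show that $J(v_r)\le J(v_r-\Phi)$. Let $(y_j)_{j\ge1}$ be dense in $\overline{B(0,r)}$ and put $v^j=v(\cdot+y_j)$. Since $g$ is $2L$-Lipschitz on $O$, \eqref{eq:B} gives $J(v^j)\le J(v^j-\Phi')$ for all $\Phi'\in\Lip_c(V)$ with $0\le\Phi'\le v^j$.

Set $w^0=v_r-\Phi$ and $w^j=\max\{w^{j-1},v^j\}$. The function $\Phi'=(v^j-w^{j-1})_+$ is at most $\min\{\Phi,v^j\}$, so it is admissible. Hence
\[
J(w^j)-J(w^{j-1})=J(v^j)-J(\min\{w^{j-1},v^j\})\le0.
\]
The functions $w^j$ are uniformly Lipschitz and increase to $v_r$. By lower semicontinuity, $J(v_r)\le J(w^0)$.
\end{proof}

The next lemma turns the local condition \eqref{eq:B} into a nonlocal inequality. It takes the place of the homothety in \cite[Lemma 5.1]{MMS}.

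\begin{lemma}[Expansion]\label{lem:expand}
Let $U$ be a barrier in $O$ with margin $t$. For every bounded Borel set $G$ with $\dist(G,O^c)>h$,
\[
\rho_0(G\cap U^h)\le e^{2Lh-t}\rho_1(G^h\cap U).
\]
\end{lemma}

\begin{proof}
Let $v$ satisfy \eqref{eq:B} and let $0\le\zeta\in\Lip_c(O_h)$. For $s\in[0,h]$ put $r=h-s$ and
\[
\omega=\rho_0^{1-s/h}\rho_1^{s/h},\qquad\chi=\omega\zeta_s,\qquad m(s)=\int\chi\,v_r.
\]
Then $\chi\in\Lip_c(O_r)$, and $\so(\nabla\chi)\le\omega\so(\nabla\zeta_s)+L\chi$ a.e. The function $m$ is Lipschitz. By \eqref{eq:HJ}, for a.e.\ $s$,
\[
m'(s)=\int\Big[\omega v_r\so(\nabla\zeta_s)-\chi\so(\nabla v_r)+\frac gh\,\chi v_r\Big].
\]
Apply Lemma \ref{lem:dil} with the test function $\Phi=\lambda\chi v_r$, where $\lambda>0$ and $\lambda\chi\le1$. Since
\[
\so(\nabla v_r-\nabla\Phi)\le(1-\lambda\chi)\so(\nabla v_r)+\lambda v_r\so(\nabla\chi),
\]
we obtain
\[
\int\chi\so(\nabla v_r)\le\int v_r\so(\nabla\chi)+\frac1h\int(g-t+2Lr)\chi v_r.
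\]
When this is inserted into the formula for $m'$, the terms with $\nabla\zeta_s$ cancel, and so do those with $g$. What remains is
\[
m'(s)\ge\Big(\frac{t-2L(h-s)}h-L\Big)m(s).
\]
Integration over $[0,h]$ gives $\int\zeta\,v_h\,d\rho_0\le e^{2Lh-t}\int\zeta_h\,v\,d\rho_1$.

Now replace $v$ by $\min\{nv,1\}$ and let $n\to\infty$. Then take $\zeta=(1-n\dist(\cdot,G))_+$ and let $n\to\infty$ again. This proves the claim with $\{\dist(\cdot,G)\le h\}$ in place of $G^h$. The two sets differ by a null set, because the gradient of $\dist(\cdot,G)$ vanishes a.e.\ on a level set but has dual norm $1$ a.e.\ outside $\overline G$.
\end{proof}

From now on $h=2\eps$, until Section \ref{sec:emp}.

\begin{proposition}[Comparison principle]\label{prop:comp}
Let $U$ be a barrier in $O$ with margin $t$, and let $A_\eps$ be a minimizer of \eqref{eq:AT}.
\begin{enumerate}
\item[(a)] Let $W$ be bounded and open with $\dist(W,O^c)>2h$. If $t>2Lh$ and $U\cap(W^{2h}\setminus W)\subset F$, then $U\cap W\subset F$.
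\item[(b)] Let $r>0$ and $\eps<\eps_0(d,L,r)$. If $B(x,2r)\subset O$, $B(x,\eps)\subset U$ and $t\ge(10d/r)\,\eps\log(1/\eps)$, then $x\in A_\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $W$ be bounded and open with $\dist(W,O^c)>2h$. Apply \eqref{eq:exch} to $U\cap W$, and then Lemma \ref{lem:expand} to $G=E\cap W^h$. Since $G^h\subset W^{2h}\setminus F$, we get
\begin{equation}\label{eq:step}
\rho_1\big((U\cap W)\setminus F\big)\le\rho_0(G\cap U^h)\le e^{2Lh-t}\rho_1\big((U\cap W^{2h})\setminus F\big).
\end{equation}
In case (a), the first and last sets coincide and the factor is less than $1$. So the open set $(U\cap W)\setminus F$ is null, and hence empty.

In case (b), suppose that $x\notin A_\eps$. Then $B(x,\eps)\subset U\setminus F$. Use \eqref{eq:step} with $W=B(x,\eps+2hj)$ for $0\le j<J=\lfloor r/(2h)\rfloor$. For small $\eps$ we have $J\ge r/(8\eps)$, and therefore
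\[
e^{-4Lr}\Big(\frac\eps{2r}\Big)^d\le\frac{\rho_1(B(x,\eps))}{\rho_1(B(x,2r))}\le e^{-(t-2Lh)J}\le\eps^{9d/8}.
\]
This is impossible for small $\eps$.
\end{proof}

\subsection{The lower bound}

Fix a chart. Fix also $\beta\in\Lip_c(B'_{4R})$ with $0\le\beta\le H/4$ and $\beta=H/4$ on $B'_{3R}$. The following proposition proves Theorem \ref{thm:main}\eqref{it:low} and the bound $\Theta(\eps)\le C\sqrt\eps$.

\begin{proposition}\label{prop:low}
For small $\eps$ there is a function $w$ with $\Lip w\le C$ such that, for every minimizer $A_\eps$,
\[
\|w-\gamma\|_\infty+\eps\Lambda(w)\le C\min\big\{\sqrt\eps,\ \eps+D_{Q_{5R}}(A_\eps)\big\}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1 (The approximating surface).} Take $w$ from Lemma \ref{lem:obst} with $f=\gamma$, $f_\pm=\gamma\pm\beta$ and $\tau=h/(\bar\kappa+1)$. Then $\|w-\gamma\|_\infty\le C\sqrt\eps$, so $w$ touches neither obstacle over $B'_{3R}$. By \eqref{eq:VI}, $\Lambda(w)\le\|w-\gamma\|_\infty/\tau$. It remains to prove $\|w-\gamma\|_\infty\le C\delta$, where $\delta=\eps+D_{Q_{5R}}(A_\eps)$. We may assume that $\delta\le\sqrt\eps$.

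Let $b=M\delta$. If the constant $M$ is large enough, then $b>2Lh$, and a displacement of length at most $3h$ changes $x_d-\gamma(x')$ by less than $b$. By \eqref{eq:chart} we may also arrange that
\begin{equation}\label{eq:agree}
A_\eps\text{ and }A_0\text{ agree on }Q_{5R}\cap\{|x_d-\gamma(x')|\ge b\}.
\end{equation}

\emph{Step 2 (The surface as a barrier).} Put
\[
U=\{x_d<w-4b\},\qquad O=Q_{5R}\cap\{x_d>\gamma-3b\},\qquad W=\{|x'|<4R,\ \gamma-2b<x_d<3H/4\}.
\]
On $\overline U\cap O$ we have $w-\gamma>b$. The lower obstacle is inactive on $V=\{w>\gamma\}$. So \eqref{eq:VI} gives the integral inequality of Lemma \ref{lem:graph} with $k=-(\bar\kappa+1)(w-\gamma)$. On $U\cap O$, \eqref{eq:chart} gives
\[
g\ge-\bar\kappa(x_d-\gamma)_+\ge-\bar\kappa(w-\gamma)\ge k+b.
\]
Thus $U$ is a barrier in $O$ with margin $b$.

\emph{Step 3 (Comparison).} For small $\eps$ we have $\dist(W,O^c)>2h$. A point $x\in U\cap W^{2h}$ lies in $O$, so $w(x')>\gamma(x')$ and hence $|x'|<4R$. Also $x_d<w(x')\le H/2$. If $x\notin W$, it follows that $\gamma-3b<x_d\le\gamma-2b$. Then $B(x,\eps)\subset A_\eps$ by \eqref{eq:agree}, that is, $x\in F$.

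Proposition \ref{prop:comp}(a) now gives $U\cap W\subset A_\eps$. If $w(x')>\gamma(x')+5b$ at some $x'$, then $(x',\gamma(x')+b)\in U\cap W$, which contradicts \eqref{eq:agree}. Hence $w\le\gamma+5b$. By symmetry, $w\ge\gamma-5b$.
\end{proof}

\subsection{The upper bound}

In this subsection $\delta=\Theta(\eps)$, so that $\eps\le\delta\le C\sqrt\eps$. By Definition \ref{def:Theta} there is a Lipschitz function $w_0$ with
\begin{equation}\label{eq:w0}
\|w_0-\gamma\|_{L^\infty(B'_{3R})}\le\delta,\qquad h\Lambda(w_0)\le2\delta.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}\eqref{it:up}]
\emph{Step 1 (Away from $\partial A_0$).} Each point of $A_0$ is the center of a ball $O$ on which $\rho_1\ge a_1>a_0\ge\rho_0$, for some constants $a_i>0$. Inequality \eqref{eq:exch} remains true if $\rho_i$ is replaced by $a_i$ on $O$. So Proposition \ref{prop:comp} applies with these constant densities, and $\R^d$ is a barrier with margin $\log(a_1/a_0)$. By part (b), $A_\eps$ contains a fixed smaller ball for all small $\eps$. Symmetry and compactness give $D_K(A_\eps)=0$ for small $\eps$ whenever $K\cap\partial A_0=\emptyset$.

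\emph{Step 2 (Near $\partial A_0$).} Let $b>\delta$. Lemma \ref{lem:graph} with $k=2\delta$, together with \eqref{eq:chart} and \eqref{eq:w0}, shows that
\begin{equation}\label{eq:w0barrier}
\{x_d<w_0-b\}\text{ is a barrier in $Q_{3R}$ with margin }\kappa(b-\delta)-2\delta.
\end{equation}
Take $b=M(\delta+\eps\log(1/\eps))$ with $M$ a large constant. Proposition \ref{prop:comp}(b) then applies at each $x$ with $|x'|\le5R/2$ and $-H/2\le x_d\le\gamma(x')-3b$, so these points lie in $A_\eps$. Step 1 covers the points with $|x_d|\ge H/2$. By symmetry,
\begin{equation}\label{eq:crude}
D_{Q_{5R/2}}(A_\eps)\le C\big(\Theta(\eps)+\eps\log(1/\eps)\big)\le C\sqrt\eps.\qedhere
\end{equation}
\end{proof}

To remove the logarithm, we bend the barrier downward near the edge of the chart, so that part (a) of the comparison principle applies. We then show that the bending has little effect in the middle of the chart.

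\begin{proof}[Proof of Theorem \ref{thm:main}\eqref{it:nolog}]
\emph{Step 1 (A bent barrier).} Fix a Lipschitz function $\chi$ with $0\le\chi\le H/8$ that vanishes on $B'_{3R/2}$ and equals $H/8$ outside $B'_{2R}$. Take $w$ from Lemma \ref{lem:obst} with
\[
f=f_+=\gamma-\chi,\qquad f_-=f-\beta,\qquad\tau=h/\kappa.
\]
Then $0\le f-w\le C\sqrt\eps$, so the lower obstacle is inactive over $B'_{3R}$. Let $U=\{x_d<w-3Lh/\kappa\}$. On $U\cap Q_{3R}$ we have
\[
g\ge\kappa(\gamma-x_d)\ge\kappa(f-w)+3Lh.
\]
By Lemma \ref{lem:graph} with $k=\kappa(f-w)$, the set $U$ is a barrier in $Q_{3R}$ with margin $3Lh$.

Let $W=B'_{2R}\times(-H/2,H/2)$. Points of $U\cap(W^{2h}\setminus W)$ satisfy $x_d\le\gamma-H/8$, so they lie in $F$ by \eqref{eq:crude}. Proposition \ref{prop:comp}(a) gives $U\cap W\subset A_\eps$. By symmetry and \eqref{eq:crude}, it is now enough to prove that
\begin{equation}\label{eq:goal}
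\gamma(x_0')-w(x_0')<(M+3)\delta\qquad\text{for every }x_0'\in B'_R,
\end{equation}
where $M$ is a large constant with $\kappa(M-1)\ge6$. Suppose that \eqref{eq:goal} fails at $x_0'$.

\emph{Step 2 (An energy inequality).} We work in $B'_{3R/2}$, where $f=\gamma$. Let $a=(w_0-w-M\delta)_+$. Then $a\le C\sqrt\eps$, and $\gamma-w\ge(M-1)\delta$ on $\{a>0\}$. Since $\gamma-w$ is $C$-Lipschitz, the failure of \eqref{eq:goal} implies
\begin{equation}\label{eq:abig}
a\ge\eps\quad\text{on a ball of radius $c\eps$ about }x_0'.
\end{equation}
Let $\phi=\zeta a$, where $\zeta\in\Lip_c(B'_{3R/2})$ and $0\le\zeta\le1/2$. On $\{\phi>0\}$ we have $w+\phi\le w_0-M\delta\le f_+$, so \eqref{eq:VI} applies. Together with \eqref{eq:w0} it gives
\[
h\int\big[\psi(\nabla w)-\psi(\nabla w+\nabla\phi)\big]\le-6\delta\int\phi,\qquad
h\int\big[\psi(\nabla w_0)-\psi(\nabla w_0-\nabla\phi)\big]\le2\delta\int\phi.
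\]
On $\{\phi>0\}$ put $q=a\nabla\zeta/\zeta$. There,
\begin{align*}
\nabla w+\nabla\phi&=(1-\zeta)\nabla w+\zeta(\nabla w_0+q),\\
\nabla w_0-\nabla\phi&=(1-2\zeta)\nabla w_0+\zeta\nabla w+\zeta(\nabla w_0-q).
\end{align*}
Add the two inequalities, and use the convexity of $\psi$ and $4\delta\ge2h$. The result is
\begin{equation}\label{eq:cacc}
2\int\phi\le\int_{\{\phi>0\}}\zeta\big[\psi(\nabla w_0+q)+\psi(\nabla w_0-q)-2\psi(\nabla w_0)\big].
\end{equation}

\emph{Step 3 (Norms satisfying \eqref{eq:U}).} The function $\psi$ is Lipschitz and bounded below by a positive constant. By \eqref{eq:U} and homogeneity, the bracket in \eqref{eq:cacc} is therefore at most $C\min\{|q|,|q|^{1+\vartheta}\}$. Choose
\[
\zeta=\tfrac12\big(e^{-N|x'-x_0'|}-\eps^{d+1}\big)_+,\qquad N=\frac{2(d+1)}R\log(1/\eps).
\]
This function is supported in $\{|x'-x_0'|\le R/2\}$, and $|\nabla\zeta|\le N(\zeta+\eps^{d+1})$.

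Where $\zeta\ge\eps^{d+1}$ we have $|q|\le2Na$. There the integrand on the right of \eqref{eq:cacc} is at most $CN^{1+\vartheta}\eps^{\vartheta/2}\phi$, which is at most $\phi$ for small $\eps$. Elsewhere it is at most $Ca|\nabla\zeta|\le\eps^{d+1}$. Hence $\int\phi\le C\eps^{d+1}$. But \eqref{eq:abig} gives $\int\phi\ge c\eps^d$, a contradiction for small $\eps$.

\emph{Step 4 (The plane).} Let $d=2$, and let $I$ be the component of $\{a>0\}\cap B'_{3R/2}$ that contains $x_0'$. If $\overline I\subset B'_{3R/2}$, then Step 2 applies to the function $\phi$ equal to $a/2$ on $I$ and $0$ elsewhere. In this case $q=0$, and \eqref{eq:cacc} is absurd. Otherwise $I$ has length at least $R/2$. Lemma \ref{lem:obst} then gives $(M-1)\delta\le C\eps$ with $C$ independent of $M$, which is false for large $M$.
\end{proof}

\subsection{The Hausdorff distance}

A small Hausdorff distance does not by itself prevent $A_\eps$ from having many small holes deep inside $A_0$. A density argument rules these out.

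\begin{proof}[Proof of Theorem \ref{thm:main}\eqref{it:haus}]
By part \eqref{it:up} and a finite covering, $D_{K'}(A_\eps)\le C\sqrt\eps$. For a point of $A_\eps\setminus A_0$, the distances to $A_0$ and to $\partial A_0$ coincide. So in both inequalities we need only consider $x\in K\cap(A_0\setminus A_\eps)$. Such a point is close to $\partial A_0$ and lies in one of finitely many cylinders $Q_R$. Moving it down by $C(\eps+D_{K'}(A_\eps))$ gives a point of $A_\eps$, by \eqref{eq:chart}. This proves the first inequality.

For the second, put $\delta=\eps+\dH{K'}(A_\eps,A_0)$ and $a=\dist(x,\partial A_0)\le C\sqrt\eps$. We may assume that $a\ge20\delta$. Then $B(x,a)\subset A_0\cap K'$. On $B(x,2a)$, the values of $\rho_0$ and $\rho_1$ are bounded below, and all of them lie within a factor $e^{Ca}$ of one another.

\emph{Step 1 (Density).} Let $y\in B(x,a/2)\setminus A_\eps$ and $V(r)=|B(y,r)\setminus F|^{1/d}$. With $c_\sigma=|B(0,1)|^{1/d}$ we have $V(\eps)=c_\sigma\eps$. For $\eps\le r\le a/2$, \eqref{eq:exch} gives $|E\cap B(y,r+h)|^{1/d}\ge e^{-Ca}V(r)$. The $h$-dilation of this set lies in $B(y,r+2h)\setminus F$. By the Brunn--Minkowski inequality,
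\[
V(r+2h)\ge(1-Ca)V(r)+c_\sigma h.
\]
Each step thus increases $V$ by at least $c_\sigma h/2$ until $V$ reaches $ch/a$. Since $V$ is nondecreasing and $h/a\ge ca$, we obtain
\[
|B(y,r)\setminus F|\ge c_1r^d\qquad\text{for }\eps\le r\le a/2.
\]
Likewise $|B(y,r)\setminus E|\ge c_1r^d$ for $y\in B(x,a/2)\cap A_\eps$ and the same $r$.

\emph{Step 2 (Counting).} Let $T=(E\cup F)^c$ and $G=B(x,a/2)$. By Step 1, a maximal $4\delta$-separated subset $\{y_j\}$ of $B(x,a/4)\setminus F$ has at least $c(a/\delta)^d$ points. Each $y_j$ is at distance less than $\delta$ from both $A_\eps$ and $A_\eps^c$. So the disjoint balls $B_j=B(y_j,2\delta)\subset G$ satisfy $|B_j\setminus F|\ge c_1\delta^d$ and $|B_j\setminus E|\ge c_1\delta^d$.

We claim that $|T\cap B_j|\ge c\eps\delta^{d-1}$. This is clear if $|T\cap B_j|\ge c_1\delta^d/2$. Otherwise $E$ and $F$ each occupy volume at least $c_1\delta^d/2$ in $B_j$. The function $\min\{\dist(\cdot,F)/h,1\}$ is $1/h$-Lipschitz, equals $0$ on $F$ and equals $1$ on $E$. The claim then follows from the $L^1$ Poincar\'e inequality on $B_j$. Summing over $j$ gives $|T\cap G|\ge c\eps a^d/\delta$.

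On the other hand, $\rho_1\ge\rho_0$ on $G$, so \eqref{eq:exch} gives $\rho_1(T\cap G)\le\rho_0(G^h\setminus G)\le C\eps a^{d-1}$. Hence $a\le C\delta$.
\end{proof}

\subsection{Rates and regularity}

By Theorem \ref{thm:main}\eqref{it:haus}, it is enough to prove both corollaries with $D_K$ in place of $\dH{K}$.

\begin{proof}[Proof of Corollary \ref{cor:lin}]
If $\Lambda(\gamma)<\infty$, then $\Theta(\eps)\le(1+\Lambda(\gamma))\eps$. The upper bounds follow from Theorem \ref{thm:main} and a finite covering.

Suppose now that the linear rate holds along a sequence, and fix a chart. Proposition \ref{prop:low} gives uniformly Lipschitz functions $w_j\to\gamma$ uniformly with $\Lambda(w_j)\le C$. Let $0\le\phi\in\Lip_c(B'_{3R})$ and put $z_j=\gamma+\phi-\|w_j-\gamma\|_\infty$. Test the definition of $\Lambda(w_j)$ with $(z_j-w_j)_+\le\phi$. This gives
\[
\int_{B'_{3R}}\psi(\nabla\min\{w_j,z_j\})\le\int_{B'_{3R}}\psi(\nabla\gamma+\nabla\phi)+C\int\phi.
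\]
Since $\min\{w_j,z_j\}\to\gamma$ uniformly, lower semicontinuity yields the inequality of Definition \ref{def:Theta} for $\gamma$ and $\phi$. The case $\phi\le0$ is symmetric. For general $\phi$, add the inequalities for its positive and negative parts. Thus $\Lambda(\gamma)\le C$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:euc}]
Suppose that $\gamma$ is $C^{1,\alpha}$. Its mollification $w$ at scale $r$ satisfies $|w-\gamma|\le Cr^{1+\alpha}$ and $|D^2w|\le Cr^{\alpha-1}$ on $B'_{3R}$. The choice $r=\sqrt\eps$ gives $\Theta(\eps)\le C\eps^{(1+\alpha)/2}$. So both upper bounds follow from Theorem \ref{thm:main}.

For the remaining claims, let $e(w,y,r)$ be the uniform distance from $w$ to the affine functions on $y+B'_r$. We use a classical interior estimate. Let $w$ be $M$-Lipschitz, with mean curvature bounded by $\Lambda\le M/r$ on $y+B'_r$. Then for $0<\alpha'<1$ and $0<\theta\le1/2$,
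\begin{equation}\label{eq:elliptic}
e(w,y,\theta r)\le C(d,M,\alpha')\,\theta^{1+\alpha'}\big(e(w,y,r)+\Lambda r^2\big).
\end{equation}
To recall why, rescale to $r=1$. The equation is uniformly elliptic, so difference quotients give $w\in W^{2,2}_{\rm loc}$, and the De Giorgi--Nash theorem gives an interior H\"older bound for $\nabla w$. For each affine function $l$, the difference $w-l$ therefore solves a nondivergence equation with H\"older coefficients $D^2\psi(\nabla w)$ and right side bounded by $\Lambda$. Interior $W^{2,p}$ regularity and Morrey's inequality give \eqref{eq:elliptic}; see \cite[Chapters 8 and 9]{GT}.

Apply \eqref{eq:elliptic} to the function $w$ of Proposition \ref{prop:low} with $\eps=r^2$. It satisfies $\Lip w\le C$ and $\Lambda(w)\le C/r$. For $y\in B'_R$ and small $r$ we obtain
\begin{equation}\label{eq:camp}
e(\gamma,y,\theta r)\le C\theta^{1+\alpha'}e(\gamma,y,r)+C\big(r^2+D_{Q_{5R}}(A_{r^2})\big).
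\end{equation}
If the last term is $O(r^{1+\alpha})$, choose $\alpha'>\alpha$ and $\theta$ with $C\theta^{\alpha'-\alpha}\le1/2$. Iteration gives $e(\gamma,y,r)\le Cr^{1+\alpha}$ uniformly in $y$. This is Campanato's criterion for $\gamma$ to be locally $C^{1,\alpha}$.

At a corner, the limit of $\gamma(r\,\cdot)/r$ is positively homogeneous and not linear. So $e(\gamma,0,r)/r$ tends to some $e_0>0$. Choose $\theta$ with $C\theta^{\alpha'}\le1/2$, divide \eqref{eq:camp} by $r$ and let $r\to0$. This gives $\liminf_{r\to0}D_{Q_{5R}}(A_{r^2})/r\ge c\,\theta e_0>0$. The chart may be taken as small as we like, so the lower bound follows.
\end{proof}

\subsection{Comparison with total variation denoising}

\begin{proof}[Proof of Theorem \ref{thm:rof}]
Write $u=u_\eps$. It is standard that $\Lip u\le\Lip f$ and $\|u-f\|_\infty\le C\sqrt\eps$; see Remark \ref{rem:rof}. Let $t\in\R$, $v=(u-t)_+$, and $\Phi\in\Lip_c(\R^d)$ with $0\le\Phi\le v$. Minimality of $u$ and convexity give
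\begin{equation}\label{eq:rofB}
h\int\big[\so(\nabla v)-\so(\nabla v-\nabla\Phi)\big]=h\int\big[\so(\nabla u)-\so(\nabla u-\nabla\Phi)\big]\le\int(f-u)\Phi\le\int(f-t)\Phi.
\end{equation}
So $\{u>t\}$ is a barrier in $O$ with margin $t$. It contains $B(x,\eps)$ whenever $u(x)>t+\eps\Lip f$. Proposition \ref{prop:comp}(b) and symmetry now give \eqref{eq:sandwich} with $t_\eps=C\eps\log(1/\eps)$.

Suppose that $g$ has no zero on $\partial K$. Then $|g|\ge c$ on a compact neighborhood $K_1\subset O$ of $\partial K$. By what we just proved, for small $\eps$ and $|t|\le c/2$ the sets $A_\eps$, $\{u>t\}$ and $\{g>0\}$ agree on $K_1$. For $W=\operatorname{int}K$ it follows that $\{u>t\}\cap(W^{2h}\setminus W)\subset F$. Proposition \ref{prop:comp}(a) gives $W\cap\{u>t\}\subset A_\eps$ for $2Lh<t\le c/2$. Let $t$ decrease to $2Lh=4L\eps$ and use symmetry.

Finally, suppose that $\xi\cdot\nabla g\ge1$. Let $s=M\eps\log(1/\eps)$ with $M$ large. By \eqref{eq:rofB}, the set
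\[
\{x:u(x-s\xi)>-2\eps\Lip f\}
\]
is a barrier with margin $s-2\eps\Lip f$ in a fixed neighborhood of $K$. For $x$ in a smaller neighborhood, Proposition \ref{prop:comp}(b) shows that $u(x-s\xi)\ge0$ implies $x\in A_\eps$. By symmetry, $x\in A_\eps$ implies $u(x+s\xi)>0$. Hence $\dH{K}(A_\eps,\{u>0\})\le s\,\sigma(\xi)$.
\end{proof}

\section{The empirical problem}\label{sec:emp}

\subsection{Probabilistic setting}

As in \cite{MMS}, we use a theorem of Garc\'ia Trillos and Slep\v cev \cite[Theorem 1.1]{GTS}. For a probability density on $\Omega$ that lies between two positive constants, it bounds the $\infty$-transportation distance to the empirical measure of $n$ samples by $C\eta_n$, with probability $1-O(n^{-\alpha/2})$. Apply it to each class, conditionally on the labels. By Hoeffding's inequality, $|\nu_i(\Omega)-\rho_i(\Omega)|\le\eta_n$ with probability $1-O(n^{-\alpha/2})$.

Set $\eta=C\eta_n$ with $C$ large. On an event of probability $1-O(n^{-\alpha/2})$ we then have
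\begin{equation}\label{eq:event}
\Omega\subset(X_n)^\eta,\qquad\rho_i(G)\le e^\eta\nu_i(G^\eta),\qquad\nu_i(G)\le e^\eta\rho_i(G^\eta)\quad\text{for all Borel sets $G$ and $i=0,1$.}
\end{equation}
The rest of the argument is deterministic. We assume \eqref{eq:event} and $\eta\le\eps/4$.

\subsection{Convergence}

\begin{proof}[Proof of Theorem \ref{thm:emp}]
\emph{Step 1 (Exchange inequality).} In this proof we set
\[
h=2\eps-4\eta,\qquad\mathcal F=X_n\setminus(X_n\setminus\mathcal A_\eps)^\eps,\qquad\mathcal E=X_n\setminus(\mathcal A_\eps)^\eps,\qquad F=\mathcal F^\eta,\qquad E=\mathcal E^\eta.
\]
As in Lemma \ref{lem:exch}, the competitor $\mathcal A_\eps\cup(X_n\cap G^\eps)$ shows that $\nu_1(G\setminus\mathcal F)\le\nu_0(\mathcal E\cap G^{2\eps})$ for every set $G$. With \eqref{eq:event} this gives
\begin{equation}\label{eq:exchemp}
\rho_1(G\setminus F)\le e^\eta\nu_1(G^\eta\setminus\mathcal F)\le e^\eta\nu_0(\mathcal E\cap G^{2\eps+\eta})\le e^{2\eta}\rho_0(E\cap G^{h+6\eta}).
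\end{equation}
Consider a point of $\mathcal E$ and a point of $\mathcal F$ whose midpoint lies in $\Omega$. They are more than $2\eps-2\eta$ apart. Otherwise a sample within $\eta$ of the midpoint would lie both in $\mathcal A_\eps$ and outside it. So in any fixed compact subset of $\Omega$, points of $E$ and $F$ are at least $h$ apart when $\eps$ is small.

\emph{Step 2 (Comparison).} Let $O\Subset\Omega$ be an open set on which $\log\rho_0$ and $\log\rho_1$ are $L$-Lipschitz, and fix $r>0$. Put
\[
\ell=\log(1/\eps),\qquad t=M\big(\eps\ell+\sqrt{\eta\ell}\,\big),\qquad J=\lceil4d\ell/t\rceil.
\]
Let $U$ be a barrier in $O$ with margin $t$, for the present value of $h$. We claim that if $M$ is large and $\eps$ is small, then every sample $x\in U$ with $B(x,2r)\subset O$ lies in $\mathcal A_\eps$.

For small $\eps$ we have $t\le1$, so $J\le5d\ell/t$. Hence $4\eps J\le20d/M\le r$ and $\eta J\le5dt/M^2$. For $0\le j\le J$ define
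\[
U_j=U^{\eps+6\eta j},\qquad W_j=B(x,\eps+4\eps j),\qquad a_j=\rho_1\big((U_j\cap W_j)\setminus F\big).
\]
By Lemma \ref{lem:dil}, each $U_j$ is a barrier in $B(x,3r/2)$ with margin $t-2L(\eps+6\eta J)$. For $j<J$, apply \eqref{eq:exchemp} to $U_j\cap W_j$. Then apply Lemma \ref{lem:expand} to the barrier $U_{j+1}$ and the set $E\cap(W_j)^{h+6\eta}$, whose $h$-dilation lies in $W_{j+1}\setminus F$. For large $M$ this gives
\[
a_j\le\exp\big(2\eta+2Lh+2L(\eps+6\eta J)-t\big)\,a_{j+1}\le e^{-t/2}a_{j+1}.
\]
Hence $a_0\le C\eps^{2d}$. If $x\notin\mathcal A_\eps$, then $\dist(x,\mathcal F)\ge\eps$, so $B(x,\eps/2)\subset(U_0\cap W_0)\setminus F$. Then $a_0\ge c\eps^d$, a contradiction for small $\eps$.

\emph{Step 3 (Conclusion).} Repeat the proof of Theorem \ref{thm:main}\eqref{it:up}, with Step 2 in place of Proposition \ref{prop:comp}(b). Away from $\partial A_0$, the densities in \eqref{eq:exchemp} may again be replaced by constants. Near $\partial A_0$, statement \eqref{eq:w0barrier} still holds because $h\le2\eps$, and we take $b=C(\Theta(\eps)+t)$. It follows that in a fixed neighborhood of $K$, the sets $\mathcal A_\eps$ and $A_0$ agree at all samples farther than $Cb$ from $\partial A_0$. By \eqref{eq:chart} and \eqref{eq:event}, each point of $A_0\cap K$ is within a constant multiple of $b$ of such a sample in $A_0$. Thus $\dH{K}(\mathcal A_\eps,A_0)\le Cb$.
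\end{proof}

\appendix
\section{The obstacle problem}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:obst}]
Let $B'$ be a ball outside which $f_-=f_+$. For $s>0$ put $\psi_s=\tau\psi+s|\cdot|^2$. Let $w_s$ minimize
\[
\int_{B'}\Big[\psi_s(\nabla w)+\tfrac12(w-f)^2\Big]
\]
over $w\in H^1_{\rm loc}(\R^{d-1})$ with $f_-\le w\le f_+$. Compare $w_s$ with $w_s+\lambda\phi$, use convexity, and let $\lambda\to0$. This shows that $w_s$ satisfies \eqref{eq:VI} with $\psi_s$ in place of $\tau\psi$, for admissible $\phi\in H^1$.

Fix $y\in\R^{d-1}$. The function $\tilde w=w_s(\cdot+y)-M|y|$ solves the same problem with shifted data $\tilde f\le f$ and $\tilde f_\pm\le f_\pm$. The function $\phi=(\tilde w-w_s)_+$ has compact support. Moreover $w_s+\phi=\max\{w_s,\tilde w\}$ is admissible for the original problem, and $\tilde w-\phi=\min\{w_s,\tilde w\}$ is admissible for the shifted one. When we add the two variational inequalities, their left sides cancel and we get
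\[
0\le\int(w_s-\tilde w+\tilde f-f)\phi\le-\int\phi^2.
\]
So $\phi=0$ for every $y$, which means that $w_s$ is $M$-Lipschitz.

Along a sequence $s\to0$, the functions $w_s$ converge uniformly to an $M$-Lipschitz function $w$. By lower semicontinuity, $w$ minimizes the functional with $s=0$ among admissible Lipschitz functions. This gives \eqref{eq:VI} as before.

Suppose that $|w-f|\ge m>0$ on a ball of radius $r$ with center $y$. Then $w-f$ has one sign there. Test \eqref{eq:VI} with $\phi=\pm(r-|x'-y|)_+$, with the opposite sign. We get $m\int|\phi|\le\tau\Lip(\psi)\int|\nabla\phi|$, that is, $m\le C\tau/r$. Finally, if $2m=\|w-f\|_\infty$, then $|w-f|\ge m$ on a ball of radius $m/(2M)$. Hence $m^2\le CM\tau$.
\end{proof}

\begin{remark}\label{rem:rof}
The same two arguments apply directly to $u_\eps$, with no obstacles and no regularization. In the translation argument, the left sides have a nonnegative sum because the total variation is submodular. This gives $\Lip u_\eps\le\Lip f$. The conical test function then gives $\|u_\eps-f\|_\infty\le C\sqrt\eps$.
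\end{remark}

\begin{thebibliography}{99}

\bibitem{BNP} G. Bellettini, M. Novaga and M. Paolini, \emph{On a crystalline variational problem, Part I: First variation and global $L^\infty$ regularity}, Arch. Ration. Mech. Anal. \textbf{157} (2001).

\bibitem{BGM} L. Bungert, N. Garc\'ia Trillos and R. Murray, \emph{The geometry of adversarial training in binary classification}, Inf. Inference \textbf{12} (2023).

\bibitem{BLS} L. Bungert, T. Laux and K. Stinson, \emph{A mean curvature flow arising in adversarial training}, arXiv:2404.14402.

\bibitem{BS} L. Bungert and K. Stinson, \emph{Gamma-convergence of a nonlocal perimeter arising in adversarial machine learning}, arXiv:2211.15223.

\bibitem{CDNV} A. Cesaroni, S. Dipierro, M. Novaga and E. Valdinoci, \emph{Minimizers for nonlocal perimeters of Minkowski type}, arXiv:1704.03195.

\bibitem{Ch} A. Chambolle, \emph{An algorithm for mean curvature motion}, Interfaces Free Bound. \textbf{6} (2004).

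\bibitem{CMP} A. Chambolle, M. Morini and M. Ponsiglione, \emph{Existence and uniqueness for a crystalline mean curvature flow}, arXiv:1508.03598.

\bibitem{DL} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation}, Springer, 1993.

\bibitem{GTM} N. Garc\'ia Trillos and R. Murray, \emph{Adversarial classification: Necessary conditions and geometric flows}, J. Mach. Learn. Res. \textbf{23} (2022).

\bibitem{GTS} N. Garc\'ia Trillos and D. Slep\v cev, \emph{On the rate of convergence of empirical measures in $\infty$-transportation distance}, Canad. J. Math. \textbf{67} (2015).

\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, 2001.

\bibitem{madry} A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu, \emph{Towards deep learning models resistant to adversarial attacks}, ICLR, 2018.

\bibitem{MM} R. Morris and R. Murray, \emph{Uniform convergence of adversarially robust classifiers}, arXiv:2406.14682.

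\bibitem{MMS} R. Morris, R. Murray and K. Stinson, \emph{On the tradeoff between robustness and geometric accuracy in adversarial training}, arXiv:2610.22955.

\bibitem{ROF} L. I. Rudin, S. Osher and E. Fatemi, \emph{Nonlinear total variation based noise removal algorithms}, Phys. D \textbf{60} (1992).

\bibitem{tsipras} D. Tsipras, S. Santurkar, L. Engstrom, A. Turner and A. Madry, \emph{Robustness may be at odds with accuracy}, ICLR, 2019.

\bibitem{ZPY} Y. Zhang, J. Peng and Y. Yang, \emph{Nonparametric classification under adversarial attacks: Decision-boundary geometry and optimal rates}, arXiv:2611.19347.

\end{thebibliography}

\end{document}
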